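# INVALID AND INCOMPLETE INSTRUMENTS CAN IDENTIFY STRUCTURAL FUNCTIONS THROUGH A SHARED TREATMENT CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonparametric instrumental variable regression recovers a causal function from an instrument that is valid and complete. However, validity is often doubtful, and a finite-valued instrument is never complete for a continuous treatment. We show that the null space responsible for the second problem can solve both. We assume a *shared channel*: every function of the treatment with mean zero given the instrument also has mean zero given the instrument and the confounder. This condition is weaker than completeness. It is necessary and sufficient for an operator-robust criterion to select the causal function, as its penalty vanishes, in every valid additive outcome model.

We then drop exclusion and exogeneity. With additive errors, a bounded structural function is identified exactly up to the bounded minimum-variance unbiased statistics of the first stage. Only constants remain when the instrument is finite-valued and its conditional probabilities are continuous on a connected treatment support. The same holds in a class of non-Gaussian factor designs. In the finite-valued case, identification extends to monotone nonseparable outcomes with analytic error distributions. In the additive finite-valued case, for designs bounded above and below on a cube, a convex estimator attains the minimax rate of unconfounded Hölder regression.

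## 1 INTRODUCTION

Unobserved confounding separates the effect of a treatment from its association with an outcome. Instrumental variable (IV) regression uses a third variable to recover the effect. Given a treatment $T$, an outcome $Y=f_0(T)+\varepsilon$, and an instrument $Z$, it solves the conditional moment restriction (CMR)

$$\mathbb E[Y-f(T)\mid Z]=0 .$$

The instrument is *valid* if $f_0$ solves this equation. It is *complete* if $\mathbb E[a(T)\mid Z]=0$ forces $a=0$, so that nothing else solves it (Newey & Powell, 2003).

However, both requirements are demanding. A direct effect of $Z$, a confounded instrument, or a distribution shift breaks validity. An instrument with $K$ values supplies $K$ equations for an infinite-dimensional unknown.

Anonymous (2026) proposes to control how the moments respond to joint reweightings of $(T,Y,Z)$. That work observes that some joint reweightings preserve the CMR, but that their span depends on the unknown $f_0$. It also gives an example in which the penalty identifies a slope that the instrument misses, and notes that the CMR does not justify the extra moment. When are such moments correct, can they be found from data, and how much of the instrument's job can they do?

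We answer these questions using the null space $\mathcal N=\{a:\mathbb E[a(T)\mid Z]=0\}$. Suppose the instrument and the confounder reach the treatment through one latent variable, which the instrument moves richly enough. A function of the treatment that does not respond to the instrument then does not respond to the confounder either. Each direction lost by the CMR becomes a new moment, and these moments do not use validity. Under this shared-channel condition, our contributions are the following.

- We show that the operator-robust criterion selects $f_0$ from a valid but incomplete instrument, and that the condition is necessary for this to hold in every outcome model (Theorem 1).
- We determine the sharp identified set of bounded structural functions when the instrument is arbitrarily invalid (Theorem 2).
- We prove identification up to a constant for finite-valued instruments with continuous conditional probabilities on a connected support, and for a class of non-Gaussian factor designs (Theorem 3). One invalid binary instrument can therefore identify a nonparametric function of a vector treatment.
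- We extend the finite-valued result to individual counterfactuals in monotone nonseparable models with analytic error distributions (Theorem 4).
- We attain the unconfounded regression rate with a finite-valued instrument, a regular design, and a first stage that is only continuous (Theorem 5). Under a range condition, we also attain it for Lipschitz functions in a design with a continuous latent variable and uniform noise (Theorem 6).

## 2 PRELIMINARIES

We observe independent copies of $(T,Y,Z)$ with $T\in\mathbb R^d$. Except in Theorem 4, the model is

$$Y=f_0(T)+\varepsilon,\qquad \varepsilon=e(Z,U),\qquad f_0\in L^2(P_T),\quad \mathbb E[\varepsilon^2]<\infty. \tag{1}$$

Here $U$ collects all unobserved causes of the outcome. It may depend on $Z$, and $Z$ may enter $e$ directly. Without validity, a constant can be moved between $f_0$ and $\varepsilon$, so the causal targets are the contrasts $f_0(t)-f_0(t')$.

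We write $\|\cdot\|$ for the $L^2(P_T)$ norm and identify functions that agree almost surely. The law of $(T,Z)$ splits $L^2(P_T)$ into

$$\mathcal N=\{a:\mathbb E[a(T)\mid Z]=0\},\qquad \mathcal V=\mathcal N^\perp=\overline{\{\mathbb E[g(Z)\mid T]: g\text{ bounded}\}}. \tag{2}$$

Note that $1\in\mathcal V$.

Let $k$ be a bounded instrument kernel with separable reproducing kernel Hilbert space $\mathcal H$, and set $\mu(f)=\mathbb E[(Y-f(T))k(Z,\cdot)]$. The root-mean-square and Frobenius criteria of Anonymous (2026), for the full space of joint scores, are

$$R_\tau(f)^2=(1-\tau)\|\mu(f)\|_{\mathcal H}^2+\tau\,\mathbb E[k(Z,Z)(Y-f(T))^2], \tag{3}$$

$$U_{\mathrm F,\rho}(f)=\|\mu(f)\|_{\mathcal H}+\rho\big(\mathbb E[k(Z,Z)(Y-f(T))^2]-\|\mu(f)\|_{\mathcal H}^2\big)^{1/2}. \tag{4}$$

## 3 NULL-SPACE MOMENTS

We first state the condition under which $\mathcal N$ carries causal information.

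**Definition 1 (Shared channel)** *The instrument shares its channel with $U$ if*

$$\mathbb E[a(T)\mid Z,U]=0\qquad\text{for every }a\in\mathcal N. \tag{5}$$

In words, the confounder moves the treatment distribution only in directions in which the instrument also moves it. A latent bottleneck produces this situation.

**Proposition 1 (Latent bottlenecks)** *Suppose $T\perp (Z,U)\mid S$ for some variable $S$. Suppose also that $Z$ is complete for $S$, meaning that $\mathbb E[\lambda(S)\mid Z]=0$ implies $\lambda=0$ for $\lambda\in L^2(P_S)$. Then $\mathcal N=\{a:\mathbb E[a(T)\mid S]=0\}$, and (5) holds.*

For instance, $S$ may be an unrecorded choice of therapy, influenced by an encouragement $Z$ and by health $U$, with doses $T$ that vary at random within each therapy. Alternatively, $S$ may be a latent patient type and $Z$ a hospital, which has its own mix of types and its own effect on outcomes. We never need to identify the law of $S$.

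Taking $S=T$ shows that ordinary completeness implies (5). The condition becomes more substantive as $\mathcal N$ grows. For an instrument with $K$ values, it confines the laws of $T$ given $(Z,U)$ to a space of dimension at most $K$. For an irrelevant instrument, it rules out confounding.

Under (5), the truth satisfies the *null-space moments*

$$\mathbb E[a(T)(Y-f(T))\mid Z]=0\qquad\text{for every }a\in\mathcal N. \tag{6}$$

Equivalently, $\mathbb E[g(Z)(Y-f(T))\mid T]\in\mathcal V$ for every bounded $g$. For a valid instrument, (6) says that the joint scores $a(T)g(Z)$ preserve the CMR. These scores depend only on the law of $(T,Z)$. The next result shows that (5) is exactly what the joint penalty needs.

**Theorem 1 (When joint sensitivity selects the causal function)** *Fix the law of $(T,Z,U)$. Let $\mathcal H$ be dense in $L^2(P_Z)$, and let $k(z,z)$ be bounded away from zero. For $0<\tau<1$, let $f_\tau$ minimize (3) over $L^2(P_T)$.*

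*(i) We have $\|f_\tau-f_0\|\to0$ as $\tau\downarrow0$ in every model (1) with $\mathbb E[\varepsilon\mid Z]=0$ if and only if (5) holds.*

*(ii) Suppose (5) holds, $\dim\mathcal V<\infty$, $\mathbb E[\varepsilon\mid Z]=0$, and $\mathbb E[\varepsilon^2]>0$. Then $f_0$ is the unique minimizer of (4) over $L^2(P_T)$ for all sufficiently small $\rho>0$.*

Thus, under (5) and validity, the causal function is the solution of the CMR with the smallest prediction error. Part (ii) gives a positive target-preservation radius even when the null space is infinite-dimensional. The thresholds of Anonymous (2026, Proposition 3) assume full column rank.

## 4 ROBUSTNESS

The moments (6) do not use the CMR. We now discard validity and ask what they identify alone.

### 4.1 THE IDENTIFIED SET

The answer is a σ-field determined by the first stage,

$$\mathcal G=\{G\text{ measurable}:\ \mathbf 1_G\,a\in\mathcal N\text{ for every }a\in\mathcal N\}. \tag{7}$$

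**Theorem 2 (Sharp identification without validity)** *Assume (1) and (5), and let $f_0$ and $f$ be bounded. The following are equivalent.*

*(a) Condition (5) holds with $Y-f(T)$ in place of $U$.*

*(b) The function $f$ satisfies (6).*

*(c) The difference $f-f_0$ is $\mathcal G$-measurable.*

*Hence the identified set among bounded functions is exactly $f_0+L^\infty(\mathcal G)$.*

This σ-field has a classical meaning. Regard $z$ as a parameter and $T$ as an observation from $P_{T\mid Z=z}$. Then $\mathcal N$ consists of the unbiased estimators of zero. The elements of $L^\infty(\mathcal G)$ are the bounded statistics uncorrelated with all of them at almost every $z$, that is, the bounded uniformly minimum-variance unbiased statistics (Bahadur, 1957).

Validity is needed only to resolve this ambiguity. For a complete instrument, $\mathcal G=\sigma(T)$, and validity is needed for everything. The next theorem gives broad classes in which it is needed for no contrast.

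Call the channel *finite* if $K=\dim\mathcal V<\infty$. This holds when $Z$, or the variable $S$ of Proposition 1, takes finitely many values. We can then choose bounded features $q(Z)\in\mathbb R^K$ so that the coordinates of $\pi(t)=\mathbb E[q(Z)\mid T=t]$ form a basis of $\mathcal V$.

**Theorem 3 (Identification of all contrasts)**

*(i) For a finite channel, $\mathcal G$ is nontrivial if and only if $\pi(T)\in E_1\cup E_2$ almost surely for some decomposition $\mathbb R^K=E_1\oplus E_2$ into nonzero subspaces. In particular, $\mathcal G$ is trivial if $T$ has connected support and $\pi$ is continuous on it.*

*(ii) Let $T=\Lambda S+\eta$, where $\Lambda\in\mathbb R^{d\times r}$ has rank $r<d$ and $S$ has a positive density on $\mathbb R^r$. Let $Z$ be complete for $S$, and let $\eta$ have a density and be independent of $(S,Z,U)$. Write $\xi=\Lambda^+\eta$ and $W=(I-\Lambda\Lambda^+)\eta$, with $\Lambda^+$ the pseudoinverse. Then $\mathcal G$ is trivial if*

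$$\big|\mathbb E[e^{iv^\top\xi}\mid W]\big|\ \text{ is not almost surely constant, for each }v\ne0. \tag{8}$$

*Condition (8) holds whenever $\eta$ has independent bounded coordinates and the range of $\Lambda$ contains no coordinate axis. If instead $\eta\sim N(0,\Sigma)$, then $\mathcal G=\sigma(\Lambda^\top\Sigma^{-1}T)$.*

Part (i) has no genericity condition and no relation between $K$ and $d$. Part (ii) allows a continuous confounder, and one treatment coordinate beyond the number of factors can suffice. With Gaussian noise, exactly the functions of one $r$-dimensional index remain unidentified.

For example, let $Z$ be binary and set $p(t)=P(Z=1\mid T=t)$. By (6), we have $\mathbb E[\varepsilon\mid T]=\gamma_0+\gamma_1p(T)$ and $\mathbb E[Z\varepsilon\mid T]=\gamma_2+\gamma_3p(T)$. Therefore

$$\operatorname{Cov}(Z,Y\mid T)=\gamma_2+(\gamma_3-\gamma_0)p(T)-\gamma_1p(T)^2,\qquad f_0(T)=\mathbb E[Y\mid T]-\gamma_0-\gamma_1p(T). \tag{9}$$

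Once $p(T)$ has three support points, the curvature of an observable covariance reveals the confounding coefficient $\gamma_1$. With more support points, (9) is also a testable restriction.

These results tolerate shifts of any size in the law of $(Z,U,S)$, provided the stated completeness, support, and continuity conditions still hold. Theorem 2 is also unaffected by an unknown selection weight $w(T)$ bounded above and away from zero. Such a weight replaces $\mathcal N$ by $\mathcal N/w$ and leaves both (5) and $\mathcal G$ unchanged.

### 4.2 NONSEPARABLE OUTCOMES

Additivity gives every unit the same treatment effect. For finite channels, we can replace it by $Y=F(T,\varepsilon)$ with $F$ increasing in a scalar error.

Let $\mathcal T$ be the support of $T$. Call a continuous $F:\mathcal T\times\mathbb R\to\mathbb R$ *admissible* if it has three properties.

1. Each $F(t,\cdot)$ is an increasing bijection of $\mathbb R$, with inverse $F^{-1}(t,\cdot)$.
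2. Condition (5) holds with $\varepsilon_F=F^{-1}(T,Y)$ in place of $U$.
3. The map $x\mapsto\mathbb E[\mathbf 1\{\varepsilon_F\le x\}\,q(Z)\pi(T)^\top]$ is real-analytic on $\mathbb R$.

The third property holds, for example, if $\varepsilon_F$ has a nondegenerate Gaussian summand that is independent of $T$, $Z$, and the remaining summand jointly.

**Theorem 4 (Individual counterfactuals without validity)** *Suppose the channel is finite, $\mathcal T$ is connected, and $\pi$ is continuous on $\mathcal T$. If $F$ and $\widetilde F$ are admissible, then $\widetilde F(t,x)=F(t,\psi(x))$ for an increasing bijection $\psi$. Hence the counterfactual outcome $F(t',F^{-1}(t,y))$ is identified for all $t,t'\in\mathcal T$ and $y\in\mathbb R$.*

### 4.3 THE STATISTICAL COST

Let $Z\in\{1,\dots,K\}$, and now let $q(Z)$ be its indicator vector, so that $\pi$ lists the conditional probabilities of $Z$. The moments (6) state that, for some matrix $\Gamma$,

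$$\mathbb E[\,q(Z)(Y-f(T))-\Gamma q(Z)\mid T\,]=0 .$$

The unknown function now depends on the conditioning variable, which removes the usual ill-posed inversion.

Let $b(t)\in\mathbb R^J$ be a cellwise Lebesgue-orthonormal basis of the piecewise polynomials of degree at most $\lceil\beta\rceil$ on a regular grid in $[0,1]^d$. Let $\mathcal F_J$ be the functions in its span with $\int f\,dt=0$. We solve the convex least-squares problem

$$(\widehat f,\widehat\Gamma)\in\operatorname*{arg\,min}_{f\in\mathcal F_J,\ \|\Gamma\|_F\le B}\ \Big\|\frac1n\sum_{i=1}^n\big\{q(Z_i)(Y_i-f(T_i))-\Gamma q(Z_i)\big\}b(T_i)^\top\Big\|_F. \tag{10}$$

We measure departures from a shared channel by $\delta=\min_\Gamma\|\mathbb E[q(Z)\varepsilon\mid T]-\Gamma\pi\|$. Under (5), $\delta=0$.

**Theorem 5 (Regression rate with an invalid finite instrument)** *Fix a law of $(T,Z)$ for which $\pi$ is continuous and $T$ has a density on $[0,1]^d$ bounded above and away from zero. Let $f_0$ lie in a fixed Hölder ball of order $\beta>0$, normalized by $\int f_0\,dt=0$, and let $\mathbb E[\varepsilon^2]\le L$. For $J\asymp n^{d/(2\beta+d)}$ and any sufficiently large fixed $B$,*

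$$\|\widehat f-f_0\|=O_P\big(n^{-\beta/(2\beta+d)}+\delta\big),$$

*uniformly over these outcome models. Under (5), this rate is minimax optimal.*

The exponent is the one available without confounding. It involves no smoothness of $\pi$, so $\mathbb E[Y\mid T]$ may be much rougher than $f_0$. The constants, and the sample size at which the bound takes effect, depend on the first stage.

The regression rate is not specific to finite channels. Let $d\ge2$ and $T_j=S+\eta_j$, where the $\eta_j$ are independent uniform variables on $[-1,1]$, independent of $(S,Z,U)$. Let $S$ have a density on $[0,1]$ bounded above and away from zero. Observing $T=t$ confines $S$ to the interval $[s_-,s_+]$, where $s_-=\max_jt_j-1$ and $s_+=\min_jt_j+1$. Let $D_\theta$ be the set of $t$ for which this interval has $P_S$-mass at least $\theta$. Its probability tends to one as $\theta\downarrow0$.

**Theorem 6 (Regression rate with a continuous channel)** *In this design, suppose $s\mapsto\mathbb E[k(Z,\cdot)\mid S=s]$ is Lipschitz into $\mathcal H$. Suppose $\mathbb E[g(Z)\mid S=s]$ is nondecreasing and nonconstant for a known $g\in\mathcal H$. Let $f_0$ be $L$-Lipschitz and bounded by $L$, and let $\mathbb E[\varepsilon^2\mid T]\le L$. Assume the range condition*

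$$\mathbb E[\varepsilon\mid S]=\mathbb E[c_0^*(Z)\mid S],\qquad \mathbb E[g(Z)\varepsilon\mid S]=\mathbb E[c_1^*(Z)\mid S],\qquad \|c_j^*\|_{\mathcal H}\le B. \tag{11}$$

*Then the estimator in Appendix B satisfies, for each $\theta\in(0,1)$,*

$$\inf_{c\in\mathbb R}\|(\widehat f-f_0-c)\mathbf 1_{D_\theta}\|=O_P\big(n^{-1/(2+d)}\big).$$

This is the rate of Lipschitz regression. It does not depend on the singular values of the link between $Z$ and $S$, although (11) becomes more restrictive when they decay quickly.

## 5 RELATED WORK

Our work connects incomplete instruments, invalid instruments, and proxy methods. Without completeness, the CMR identifies only the projection of $f_0$ onto $\mathcal V$ (Severini & Tripathi, 2006). Recent methods therefore target a least-norm solution (Bennett et al., 2023) or improve decisions under partial identification (Lin & Syrgkanis, 2026). The most predictive invariant function has been studied for robust prediction (Jakobsen & Peters, 2022; Gnecco et al., 2023), and Theorem 1 characterizes when the most predictive CMR solution is causal. Exact preservation by an unsquared moment norm appears in Qu & Kwon (2024) and Anonymous (2026). Bing et al. (2026) use bottlenecks to treat rank deficiency in linear IV with a valid instrument.

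A valid discrete instrument can identify a continuous treatment effect through a monotone first stage (D'Haultfœuille & Février, 2015; Torgovitsky, 2015) or through covariates (Caetano & Escanciano, 2021). The outcome model of Theorem 4 follows Chernozhukov & Hansen (2005), who also require validity. Existing ways to relax validity include a valid majority (Kang et al., 2016), heteroskedasticity (Lewbel, 2012), control functions (D'Haultfœuille et al., 2024), and moment inequalities from distribution shifts (Tian & Zhi, 2026). Our condition is not nested with theirs. The rates in Theorems 5 and 6 do not contradict the ill-posed lower bounds of Chen & Reiss (2011), because we use moments beyond the CMR.

The closest assumptions come from proxy methods. Miao et al. (2018) use completeness for a latent variable and range conditions like (11), with two proxies that satisfy exclusion restrictions. Single-proxy results assume a deterministic outcome (Xu & Gretton, 2023) or a known error mechanism (Vollmer et al., 2026). Miao et al. (2023) allow fewer auxiliary variables than treatments and more general outcomes than ours. They require exclusion and a treatment–confounder model identified up to relabeling. We require neither, and we are not aware of earlier versions of Theorems 2 and 4.

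Several tools are borrowed. Eliminating a latent distribution through a null space is the idea of functional differencing (Bonhomme, 2012). There the conditional model is specified parametrically, whereas here the instrument reveals the null space. Lemma 1 is essentially due to Bahadur (1957). The calculations in Theorem 3 have counterparts in minimum-variance estimation for categorical data (Kagan & Konikov, 2006) and location families (Bondesson, 1975). The null functions in part (ii) adapt the cross-relation method of blind channel identification (Xu et al., 1995).

## 6 CONCLUSION

When the instrument and the confounder share a channel, the directions that the instrument cannot see provide moments of their own. With a valid instrument, these moments explain when a joint sensitivity penalty finds the causal function. With an invalid instrument, they identify a bounded structural function up to an explicit σ-field, which is trivial in the finite and non-Gaussian designs described above. The shared channel is a substantive assumption that is only partly testable. Rates for general continuous channels, nonseparable outcomes with infinite channels, and selection on the outcome are not covered here.

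## REFERENCES

Anonymous. Operator-robust instrumental variable regression under joint distribution shifts. Submission to ICLR 2027, 2026.

R. R. Bahadur. On unbiased estimates of uniformly minimum variance. *Sankhyā*, 18:211–224, 1957.

A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara. Minimax instrumental variable regression and $L_2$ convergence guarantees without identification or closedness. arXiv:2302.05404, 2023.

S. Bing, J. Wahl, and J. Runge. Structural causal bottleneck models. arXiv:2603.08682, 2026.

L. Bondesson. Uniformly minimum variance estimation in location parameter families. *Annals of Statistics*, 3:637–660, 1975.

S. Bonhomme. Functional differencing. *Econometrica*, 80:1337–1385, 2012.

C. Caetano and J. C. Escanciano. Identifying multiple marginal effects with a single instrument. *Econometric Theory*, 37:464–494, 2021.

X. Chen and M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 27:497–521, 2011.

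V. Chernozhukov and C. Hansen. An IV model of quantile treatment effects. *Econometrica*, 73:245–261, 2005.

X. D'Haultfœuille and P. Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83:1199–1210, 2015.

X. D'Haultfœuille, S. Hoderlein, and Y. Sasaki. Testing and relaxing the exclusion restriction in the control function approach. *Journal of Econometrics*, 240, 2024.

N. Gnecco, J. Peters, S. Engelke, and N. Pfister. Boosted control functions. arXiv:2310.05805, 2023.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

M. E. Jakobsen and J. Peters. Distributional robustness of K-class estimators and the PULSE. *The Econometrics Journal*, 25:404–432, 2022.

A. M. Kagan and M. Konikov. The structure of the UMVUEs from categorical data. *Theory of Probability and Its Applications*, 50:466–473, 2006.

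H. Kang, A. Zhang, T. T. Cai, and D. S. Small. Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *Journal of the American Statistical Association*, 111:132–144, 2016.

A. Lewbel. Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics*, 30:67–80, 2012.

S. Lin and V. Syrgkanis. Policy improvement with terrible but valid instruments. arXiv:2611.38506, 2026.

W. Miao, Z. Geng, and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105:987–993, 2018.

W. Miao, W. Hu, E. L. Ogburn, and X.-H. Zhou. Identifying effects of multiple treatments in the presence of unmeasured confounding. *Journal of the American Statistical Association*, 118:1953–1967, 2023.

W. K. Newey and J. L. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 71:1565–1578, 2003.

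Z. Qu and Y. Kwon. Distributionally robust instrumental variables estimation. arXiv:2410.15634, 2024.

W. Rudin. *Functional Analysis*. McGraw-Hill, second edition, 1991.

T. A. Severini and G. Tripathi. Some identification issues in nonparametric linear models with endogenous regressors. *Econometric Theory*, 22:258–278, 2006.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053, 1982.

X. Tian and N. Zhi. Identification via distributional shifts without exclusion restrictions. arXiv:2609.13026, 2026.

A. Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 83:1185–1197, 2015.

S. Vollmer, N. Pfister, and S. Weichwald. Identifying causal effects using a single proxy variable. arXiv:2604.09135, 2026.

G. Xu, H. Liu, L. Tong, and T. Kailath. A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*, 43:2982–2993, 1995.

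L. Xu and A. Gretton. Kernel single proxy control for deterministic confounding. arXiv:2308.04585, 2023.

## A PROOFS OF THE IDENTIFICATION RESULTS

**Proof of Proposition 1.** For $a\in L^2(P_T)$, put $\lambda(S)=\mathbb E[a(T)\mid S]$. Conditional independence gives $\mathbb E[a(T)\mid Z,U]=\mathbb E[\lambda(S)\mid Z,U]$, and hence $\mathbb E[a(T)\mid Z]=\mathbb E[\lambda(S)\mid Z]$. By completeness, $a\in\mathcal N$ if and only if $\lambda=0$. In that case the first identity gives (5). ∎

**Proof of Theorem 1.** Write $k_Z=k(Z,Z)$ and $Ah=\mathbb E[h(T)k(Z,\cdot)]$. The operator $A$ is bounded, and density of $\mathcal H$ gives $\ker A=\mathcal N$. Validity gives $\mu(f_0+h)=-Ah$.

For (i), equip $L^2(P_T)$ with the equivalent inner product $\langle h,h'\rangle_k=\mathbb E[k_Zh(T)h'(T)]$. Let $c=\mathbb E[k_Z\varepsilon\mid T]/\mathbb E[k_Z\mid T]$. Up to a term free of $h$,

$$R_\tau(f_0+h)^2=(1-\tau)\|Ah\|_{\mathcal H}^2+\tau\|h-c\|_k^2 .$$

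Thus $f_\tau-f_0=\tau\{(1-\tau)A^*A+\tau I\}^{-1}c$, with the adjoint taken in this inner product. By the spectral theorem and dominated convergence, this tends to the projection of $c$ onto $\mathcal N$. The limit is zero if and only if

$$\mathbb E[k_Z\,\varepsilon\,a(T)]=0\qquad\text{for every }a\in\mathcal N. \tag{12}$$

Condition (5) implies (12). Conversely, fix $a\in\mathcal N$ and choose $\varepsilon=\mathbb E[a(T)\mid Z,U]$. This error is square-integrable and has mean zero given $Z$. Equation (12) becomes $\mathbb E[k_Z\varepsilon^2]=0$, which proves (5).

For (ii), equation (12) gives $\mathbb E[k_Z\varepsilon\mid T]\in\mathcal V$. The space $\{\mathbb E[u(Z)\mid T]:u\in\mathcal H\}$ is dense in the finite-dimensional space $\mathcal V$, so it equals $\mathcal V$. Hence some $u\in\mathcal H$ satisfies $\mathbb E[k_Z\varepsilon h(T)]=\langle u,Ah\rangle_{\mathcal H}$ for all $h$.

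Let $Q(h)$ be the square root in (4) at $f_0+h$. It is the $L^2$ norm of the centered version of $(\varepsilon-h(T))k(Z,\cdot)$. Since $\varepsilon k(Z,\cdot)$ is already centered, Cauchy–Schwarz gives $Q(0)Q(h)\ge Q(0)^2-\langle u,Ah\rangle_{\mathcal H}$. Therefore

$$U_{\mathrm F,\rho}(f_0+h)-U_{\mathrm F,\rho}(f_0)\ge\big(1-\rho\|u\|_{\mathcal H}/Q(0)\big)\|Ah\|_{\mathcal H}.$$

If $\rho\|u\|_{\mathcal H}<Q(0)$, this is positive whenever $Ah\ne0$. If $Ah=0$ and $h\ne0$, then $Q(h)^2=Q(0)^2+\|h\|_k^2$, so the criterion again increases. ∎

**Lemma 1 (Multipliers)** *The family $\mathcal G$ is a σ-field. For bounded $h$, the statements $h\mathcal N\subseteq\mathcal N$, $h\mathcal V\subseteq\mathcal V$, and $h\in L^\infty(\mathcal G)$ are equivalent.*

*Proof.* Multiplication by $h$ is self-adjoint, so it preserves $\mathcal N$ exactly when it preserves $\mathcal V$. The bounded functions that preserve $\mathcal N$ form an algebra containing the constants. Since $\mathcal N$ is closed, this algebra is closed under bounded almost-sure limits. Its indicators therefore form a σ-field, and it contains $L^\infty(\mathcal G)$.

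Conversely, if $h$ belongs to the algebra, so does every polynomial in $h$. By the Weierstrass theorem, so does every continuous function of $h$. Bounded limits then give the indicators $\mathbf 1\{h>x\}$, so $h$ is $\mathcal G$-measurable. ∎

**Proof of Theorem 2.** Put $h=f-f_0$. Conditioning on $(Z,Y-f(T))$ shows that (a) implies (b). The truth also satisfies (6). Subtracting the two equations shows that (b) implies $h\mathcal N\subseteq\mathcal N$, which is (c) by Lemma 1.

Assume (c) and fix $a\in\mathcal N$. For each Borel set $E$, we have $a\mathbf 1\{h\in E\}\in\mathcal N$. By (5),

$$\mathbb E[a(T)\mathbf 1\{h(T)\in E\}\mid Z,U]=0 .$$

Since product events generate the joint σ-field, $\mathbb E[a(T)\mid Z,U,h(T)]=0$. The residual $Y-f(T)=e(Z,U)-h(T)$ is a function of these conditioning variables, which proves (a).

Finally, the structural function of any model that satisfies (1) and (5) and has the same observed law obeys (a). Conversely, under (a), taking $Y-f(T)$ as the unobservable gives such a model. ∎

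**Proof of Theorem 3(i).** The coordinates of $\pi$ are linearly independent, so its values on any set of full measure span $\mathbb R^K$. Some linear combination of them equals one, so $\pi\ne0$.

Let $G\in\mathcal G$ have probability strictly between zero and one. By Lemma 1, $\mathbf 1_G\pi=M\pi$ for a matrix $M$. Then $M^2\pi=M\pi$, so $M^2=M$. Since $\pi\ne0$, the matrix $M$ is neither $0$ nor $I$. Its range and kernel give $E_1$ and $E_2$.

Conversely, given $E_1$ and $E_2$, let $M$ project onto $E_1$ along $E_2$, and put $G=\{\pi\in E_1\}$. Then $\mathbf 1_G\pi=M\pi$, so $G\in\mathcal G$. The spanning property gives $0<P_T(G)<1$.

Now let $\pi$ be continuous on the support. If such a decomposition existed, the closed sets $\pi^{-1}(E_1)$ and $\pi^{-1}(E_2)$ would cover the support. Both would be nonempty, and they would be disjoint because $\pi$ vanishes nowhere. This is impossible for a connected support. ∎

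**Proof of Theorem 3(ii).** Use the coordinates $(X,W)$ for $T$, where $X=\Lambda^+T=S+\xi$. Their law is equivalent to the product of Lebesgue measure and $P_W$. Let $p_w$ and $\varphi_w$ be the conditional density and characteristic function of $\xi$ given $W=w$. By Proposition 1, $\mathcal N=\{a:\mathbb E[a\mid S]=0\}$. We treat complex functions through their real and imaginary parts.

*Step 1: a cross relation.* For $u\in\mathbb R^r$ and measurable sets $E,E'$, put $\Phi_E=\int_E\varphi_w(u)\,dP_W(w)$ and

$$a(x,w)=e^{iu^\top x}\{\mathbf 1_E(w)\Phi_{E'}-\mathbf 1_{E'}(w)\Phi_E\}.$$

Then $\mathbb E[a\mid S]=e^{iu^\top S}(\Phi_E\Phi_{E'}-\Phi_{E'}\Phi_E)=0$, so $a\in\mathcal N$.

Let $h\in L^\infty(\mathcal G)$ and write $h_w=h(\cdot,w)$. Define the convolution operators

$$(\mathcal K_{w,u}\phi)(s)=\int\phi(s+x)e^{iu^\top x}p_w(x)\,dx .$$

For bounded $\phi$, this expression is jointly continuous in $(s,u)$. Since $ha\in\mathcal N$, we obtain

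$$\int_E\int_{E'}\big\{\varphi_{w'}(u)(\mathcal K_{w,u}h_w)(s)-\varphi_w(u)(\mathcal K_{w',u}h_{w'})(s)\big\}\,dP_W(w')\,dP_W(w)=0$$

for almost every $s$, and then for every $s$ by continuity. The sets are arbitrary, so the integrand vanishes almost everywhere. Taking rational $(s,u)$ and using continuity again, we find that for almost every pair $(w,w')$,

$$\varphi_{w'}(u)\,\mathcal K_{w,u}h_w=\varphi_w(u)\,\mathcal K_{w',u}h_{w'}\qquad\text{for all }u. \tag{13}$$

*Step 2: elimination.* Fix $v\ne0$. Convolution operators commute, so the cases $u=0$ and $u=-v$ of (13) give

$$\big\{\varphi_w(-v)\mathcal K_{w',-v}\mathcal K_{w,0}-\varphi_{w'}(-v)\mathcal K_{w',0}\mathcal K_{w,-v}\big\}h_w=0 .$$

The operator in braces is convolution with an integrable kernel. Since $\mathcal K_{w,u}$ multiplies $e^{iv^\top s}$ by $\varphi_w(u+v)$, the Fourier multiplier of that operator at $v$ is $|\varphi_w(v)|^2-|\varphi_{w'}(v)|^2$.

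Fix a $w$ for which (13) holds for almost every $w'$. By (8), for each $v\ne0$ one such $w'$ makes the multiplier nonzero. If an integrable convolution kernel annihilates a bounded function, the Fourier transform of that function is supported in the zero set of the multiplier (Rudin, 1991, Theorem 9.3). Thus the transform of $h_w$ is supported at the origin. It follows that $h_w$ is a bounded polynomial, hence a constant. Equation (13) at $u=0$ shows that this constant is the same for almost every $w$. So $\mathcal G$ is trivial.

*Step 3: bounded noise.* If the range of $\Lambda$ contains no coordinate axis, its orthogonal complement lies in no coordinate hyperplane. The complement therefore contains a vector $\omega$ with no zero entry. The variable $\omega^\top\eta$ is a function of $W$.

By independence, its essential supremum is $\omega^\top\eta^*$ for a vertex $\eta^*$ of the smallest closed box supporting $\eta$. For each $\zeta>0$, the event $\{\omega^\top\eta>\omega^\top\eta^*-\zeta\}$ has positive probability. On it, $\|\eta-\eta^*\|_1\le\zeta/\min_j|\omega_j|$. Hence the essential supremum of $|\varphi_W(v)|$ is one. But $|\varphi_W(v)|<1$ almost surely for $v\ne0$, because the conditional laws have densities. This proves (8).

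*Step 4: Gaussian noise.* The statistic $X^*=\Lambda^\top\Sigma^{-1}T$ is sufficient for the full-rank Gaussian family indexed by $s$. By uniqueness of Laplace transforms, an integrable function of $X^*$ whose conditional mean vanishes for almost every $s$ is zero. Hence $\mathcal N=\{a:\mathbb E[a\mid X^*]=0\}$ and $\mathcal V=L^2(\sigma(X^*))$. Since $1\in\mathcal V$, Lemma 1 gives $\mathcal G=\sigma(X^*)$ up to null sets. ∎

**Proof of Theorem 4.** By the second admissibility property, each coordinate of $\mathbb E[q(Z)\mathbf 1\{\varepsilon_F\le x\}\mid T]$ is orthogonal to $\mathcal N$. Hence

$$\mathbb E[q(Z)\mathbf 1\{\varepsilon_F\le x\}\mid T=t]=\Gamma_x\pi(t),\qquad \Gamma_x=\mathbb E[\mathbf 1\{\varepsilon_F\le x\}q\pi^\top]\,\mathbb E[\pi\pi^\top]^{-1}. \tag{14}$$

The matrix $\Gamma_x$ is analytic in $x$. It tends to $0$ as $x\to-\infty$ and to $I$ as $x\to\infty$. Using regular conditional laws, rational $x$, and right continuity, (14) holds for all $x$ outside one null set of $t$. Define $\widetilde\Gamma_x$ in the same way from $\widetilde F$.

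Put $\psi_x(t)=F^{-1}(t,\widetilde F(t,x))$. Continuity and strict monotonicity make this function jointly continuous. The events $\{\varepsilon_{\widetilde F}\le x\}$ and $\{\varepsilon_F\le\psi_x(T)\}$ coincide, so

$$\big(\Gamma_{\psi_x(t)}-\widetilde\Gamma_x\big)\pi(t)=0$$

for almost every $t$, and for every $t\in\mathcal T$ by continuity. Since $\pi(t)\ne0$, the analytic function $y\mapsto\det(\Gamma_y-\widetilde\Gamma_x)$ vanishes on $\psi_x(\mathcal T)$. This set is an interval because $\mathcal T$ is connected.

If $\psi_x$ is not constant, the determinant therefore vanishes for all $y$. Letting $y\to-\infty$ gives $\det\widetilde\Gamma_x=0$. However, $\det\widetilde\Gamma_x$ is analytic and tends to one as $x\to\infty$, so its zeros are isolated. Thus $\psi_x$ is constant in $t$ for a dense set of $x$, and for all $x$ by continuity. Its value $\psi(x)$ is the required bijection, and it cancels from the counterfactual map. ∎

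## B PROOFS OF THE SAMPLING BOUNDS

Throughout, $C$ denotes constants that depend only on the fixed design and the stated bounds.

**Proof of Theorem 5.** The coordinates of $\pi$ span $\mathcal V$ and sum to one. Theorem 3(i) shows that $\mathcal G$ is trivial.

*Step 1: population stability.* Let $h\in L^2(P_T)$ satisfy $\int h\,dt=0$. For any matrix $\Delta$, put $u=h\pi+\Delta\pi$. We claim that

$$\|h\|+\|\Delta\pi\|\le C\|u\|. \tag{15}$$

Summing coordinates gives $\mathbf 1^\top u=h+v$, where $v=\mathbf 1^\top\Delta\pi\in\mathcal V$. Hence $\|h+v\|\le\sqrt K\|u\|$, and

$$\|v\pi-\Delta\pi\|=\|(h+v)\pi-u\|\le(\sqrt K+1)\|u\|.$$

The seminorm $v\mapsto\operatorname{dist}(v\pi,\mathcal V^K)$ on $\mathcal V$ vanishes only if $v\mathcal V\subseteq\mathcal V$. By Lemma 1, this happens only for constant $v$. Finite dimensionality now gives $\inf_c\|v-c\|\le C\|u\|$, and so $\inf_c\|h-c\|\le C\|u\|$. The $L^2(P_T)$ and Lebesgue norms are equivalent, and zero is the best constant in the latter. This bounds $\|h\|$. The bound on $\Delta\pi=u-h\pi$ follows.

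*Step 2: sieve stability.* Let $\Pi$ be the $L^2(P_T)$ projection onto the span of $b$, applied coordinatewise. Let $\pi_J$ take the value of $\pi$ at the center of each cell. Uniform continuity gives $\|\pi-\pi_J\|_\infty\to0$.

For $h\in\mathcal F_J$, the coordinates of $h\pi_J$ lie in the span of $b$. Hence $\|(I-\Pi)(h\pi)\|\le o(1)\|h\|$. Also $\|(I-\Pi)v\|\le o(1)\|v\|$ uniformly on the finite-dimensional space $\mathcal V$. By (15), $\|(I-\Pi)u\|\le o(1)\|u\|$. The eigenvalues of $\mathbb E[bb^\top]$ are bounded above and away from zero. Thus, for all large $J$, all $h\in\mathcal F_J$, and all $\Delta$,

$$\|h\|\le C\big\|\mathbb E[(h\pi+\Delta\pi)b^\top]\big\|_F. \tag{16}$$

*Step 3: sampling error.* Let $\Gamma_0$ be the least-norm matrix attaining $\delta$. Since $\|\Gamma_0\pi\|\le\sqrt L$, it is feasible for all sufficiently large $B$. Choose $f_J\in\mathcal F_J$ with $\|f_J-f_0\|_\infty\le CJ^{-\beta/d}$, and put $\delta_J=\delta+J^{-\beta/d}$.

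Let $\widehat M(f,\Gamma)$ be the matrix in (10), and let $M(f,\Gamma)$ be its expectation. Conditioning on $T$ and applying (16) gives

$$\|M(f_J,\Gamma_0)\|_F\le C\delta_J,\qquad \|f-f_J\|\le C\big(\|M(f,\Gamma)\|_F+\delta_J\big). \tag{17}$$

With $P_n$ the empirical measure,

$$\widehat M-M=(P_n-P)[q(Y-f_J)b^\top]-\Gamma(P_n-P)[qb^\top]-(P_n-P)[q(f-f_J)b^\top].$$

Since $\sup_t|b(t)|^2\le CJ$, a second-moment bound shows that the first two terms are $O_P(\sqrt{J/n})$, uniformly over $\|\Gamma\|_F\le B$.

For the third term, each matrix $(P_n-P)[q_jbb^\top]$ is block diagonal with blocks of fixed size. Its $O(J)$ nonzero entries average variables whose size and variance are $O(J)$. Bernstein's inequality and a union bound give operator norm $O_P(\sqrt{J\log n/n})=o_P(1)$. The third term is therefore $o_P(1)\|f-f_J\|$, uniformly in $f$.

Combining these bounds with (17) and $\|\widehat M(\widehat f,\widehat\Gamma)\|_F\le\|\widehat M(f_J,\Gamma_0)\|_F$ yields

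$$\|\widehat f-f_J\|\le C\delta_J+O_P(\sqrt{J/n})+o_P(1)\|\widehat f-f_J\|.$$

The choice of $J$ proves the upper bound.

For the lower bound, take $U=\varepsilon\sim N(0,L)$ independent of $(T,Z)$. Then (5) holds, and $Z$ carries no information about $f_0$. This submodel is Gaussian regression, whose minimax $L^2$ rate over a Hölder ball is $n^{-\beta/(2\beta+d)}$ (Stone, 1982). The normalization does not change that bound, since the usual bump functions can be chosen with integral zero. ∎

**Proof of Theorem 6.** *Step 1: a stability inequality.* Let $F_S$ be the distribution function of $S$, and put $x=F_S(s_-)$ and $y=F_S(s_+)$. Given $T$, the variable $F_S(S)$ is uniform on $[x,y]$. Every $v=\mathbb E[\lambda(S)\mid T]$ with bounded $\lambda$ therefore has the form

$$v(x,y)=\frac{R(y)-R(x)}{y-x},\qquad R(y)=\int_0^y\lambda(F_S^{-1}(u))\,du. \tag{18}$$

This includes $p=\mathbb E[g(Z)\mid T]$, because $Z\perp T\mid S$. We claim that any two functions $v,v'$ of this form satisfy

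$$\inf_c\|(v-c)\mathbf 1_{D_\theta}\|\le C\theta^{-1}\|pv-v'\|. \tag{19}$$

Replacing $(v,v')$ by $(v-c,v'-cp)$, we may assume $R(0)=R(1)=0$. Put $r=pv-v'$. Every function of the form (18) satisfies $y\,v'(0,y)+(1-y)v'(y,1)=v'(0,1)$. Hence

$$R(y)\{p(0,y)-p(y,1)\}=y\,r(0,y)+(1-y)\,r(y,1)-r(0,1). \tag{20}$$

The function $\mathbb E[g(Z)\mid S=s]$ is continuous, nondecreasing, and nonconstant. So $p(y,1)-p(0,y)$ is continuous and positive on $(0,1)$, with positive limits at both ends. It is therefore bounded away from zero.

The joint density of $(s_-,s_+)$ is proportional to

$$(2-s_++s_-)^{d-2}\{F_S(s_+)-F_S(s_-)\}\qquad\text{on }0<s_+-s_-<2 .$$

Thus $(x,y)$ has an atom at $(0,1)$. It has density at least $y/C$ on the edge $x=0$, and at least $(1-x)/C$ on the edge $y=1$. Squaring and integrating (20) gives $\int_0^1R^2\le C\|r\|^2$.

On $D_\theta$ we have $|v|\le(|R(x)|+|R(y)|)/\theta$. The marginal laws of $x$ and $y$ have bounded densities on $(0,1)$, and $R$ vanishes at the endpoints. This proves (19).

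*Step 2: the estimator.* Consider $p$ together with the regressions

$$m=\mathbb E[Y\mid T],\qquad m_g=\mathbb E[g(Z)Y\mid T],\qquad \nu=\mathbb E[k(Z,\cdot)\mid T].$$

The function $\nu$ averages a Lipschitz function over $[x,y]$, so it is bounded and Lipschitz in $t$. By (11) and $T\perp(Z,U)\mid S$,

$$p=\langle g,\nu\rangle,\qquad m=f_0+\langle c_0^*,\nu\rangle,\qquad m_g=pf_0+\langle c_1^*,\nu\rangle .$$

All four regressions are therefore bounded and Lipschitz.

Estimate them on half of the sample by cell averages on a grid of side $a_n=n^{-1/(2+d)}$. Project the estimates onto fixed balls containing their targets. For any design on a bounded set and bounded conditional variance, the mean squared error of this estimator is $O(a_n^2+1/(na_n^d))$ (Györfi et al., 2002, Theorem 4.3). That proof uses only second moments and applies equally to $\mathcal H$-valued responses. All four errors are thus $O_P(a_n)$.

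For $c=(c_0,c_1)$ with $\|c_j\|_{\mathcal H}\le B$, define

$$r_c=m_g-p\,(m-\langle c_0,\nu\rangle)-\langle c_1,\nu\rangle ,$$

and define $\widehat r_c$ from the estimated regressions. Let $\widehat c$ minimize the average of $\widehat r_c(T)^2$ over the other half of the sample. This is a convex problem. Set $\widehat f=\widehat m-\langle\widehat c_0,\widehat\nu\rangle$.

*Step 3: the error.* Boundedness gives $\sup_c\|\widehat r_c-r_c\|=O_P(a_n)$, and $r_{c^*}=0$. Given the first half of the sample, $\widehat r_c(t)$ is the inner product of $(1,c_0,c_1)$ with a bounded vector $\chi(t)\in\mathbb R\oplus\mathcal H\oplus\mathcal H$. Hence

$$\sup_c|(P_n-P)\widehat r_c^{\,2}|\le(1+2B^2)\|(P_n-P)[\chi\otimes\chi]\|_{\mathrm{HS}}=O_P(n^{-1/2}).$$

Optimality of $\widehat c$ gives $\|r_{\widehat c}\|=O_P(a_n+n^{-1/4})$, which is $O_P(a_n)$ because $d\ge2$.

Finally, $r_{\widehat c}=pv-v'$, where $v=\langle\widehat c_0-c_0^*,\nu\rangle$ and $v'=\langle\widehat c_1-c_1^*,\nu\rangle$ both have the form (18). Moreover, $\|\widehat f-f_0+v\|=O_P(a_n)$. Inequality (19) completes the proof. ∎
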